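# KERNEL DENSITY ESTIMATION FOR A LONG-RANGE DEPENDENT LINEAR PROCESS WITH ARBITRARY INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of the kernel density estimator for long-range dependent linear processes has rested on smoothness of the innovation distribution. We show that the pointwise theory does not need it. Consider a one-sided long-range dependent linear process with regularly varying coefficients and any i.i.d. innovations of mean 0 and variance 1, lattice ones included. We find the joint limit distribution of the estimator at finitely many points for all bandwidths with $h\to0$ and $nh\to\infty$. Where the density has nonzero slope, the limit is that for i.i.d. observations if and only if $nh\operatorname{Var}(\bar X_n)\to0$. The compactly supported kernel may be of bounded variation or Hölder continuous with exponent above $1/4$, and the constant $1/4$ cannot be lowered. Two further results need no moment assumption. For kernels of bounded variation and polynomially small bandwidths, the high-frequency part of the estimator has the i.i.d. normal limit. The observations in a window of width $1/n$ have a Poisson limit.

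*Key words and phrases:* Kernel density estimator, long-range dependence, linear process, discrete innovations, concentration function, asymptotic normality, Poisson limit.

## 1. Introduction

A kernel density estimator uses only the observations in a short window, and for many time series these behave as if they were independent. Under long-range dependence this is true only when the window is short enough. Hall and Hart (1990) found that the MISE for a linear process is asymptotically the MISE for i.i.d. observations plus a multiple of the variance of the sample mean. Ho (1996) obtained the limit distributions on both sides of the resulting dichotomy for functions of Gaussian processes. For linear processes, Ho and Hsing (1996) treated the side where the sample mean dominates, and Honda (2000) proved that on the other side the limit is the i.i.d. one.

Wu and Mielniczuk (2002) weakened the bandwidth conditions and gave a detailed description of the possible limits. Later work covers infinite variance (Honda (2009)), nonlinear time series (Wu *et al.* (2010)), maximal deviations (Liu and Wu (2010)) and cyclical long memory (Ould Haye and Philippe (2011)).

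As far as we know, all limit distributions obtained for the estimator in long-range dependent linear processes require that finitely many innovations already produce a smooth conditional density. This excludes signs, counts and rounded shocks. Other approaches do not require this, but they do not give limit distributions under long memory. Bardet *et al.* (2008) and Wang and Woodroofe (2014) assume rapidly decaying dependence and bounded bivariate densities. Dedecker and Merlevède (2017) give risk bounds, which have the i.i.d. order under summability conditions on their dependence coefficients.

We ask whether the i.i.d. behaviour is inherited from smooth innovations or is a property of the linear filter itself. Let

$$X_t=\sum_{j=0}^\infty a_j\epsilon_{t-j},\tag{1.1}$$

where the $\epsilon_t$ are i.i.d. and not almost surely constant, and the series converges almost surely. These are standing assumptions. Put $\beta=(1+\theta)/2$, and let $L$ be an eventually positive slowly varying function. The usual long-range dependent model is

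$$E\epsilon_0=0,\qquad E\epsilon_0^2=1,\qquad a_j=j^{-\beta}L(j)\quad(j\ge1),\qquad 0<\theta<1.\tag{1.2}$$

In this model $\sigma_n^2=\operatorname{Var}(\sum_{t=1}^nX_t)\sim c_\theta n^{2-\theta}L^2(n)$ with $c_\theta>0$. Several of our results need no moments, and only that for some $\theta>0$,

$$A_j:=\Big(\sum_{k\ge j}a_k^2\Big)^{1/2}\asymp j^{-\theta/2}L(j),\qquad |a_j|\le j^{-\beta+o(1)}.\tag{1.3}$$

Condition (1.3) follows from (1.2). It also allows summable or oscillating coefficients. It implies that $X_t$ has a density $f$ with bounded derivatives of all orders; see Lemma 3.1. We estimate $f$ by

$$\hat f(x)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big),\tag{1.4}$$

where $K$ is bounded and measurable, has compact support, and satisfies $\int K=1$.

Let $\phi$ be the characteristic function of $\epsilon_0$. Honda (2000) obtained the i.i.d. limit under (1.2) and $hn^{1-\theta}L^2(n)\to0$. He also assumed moments of high order, a lower bound on $h$, and

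$$|\phi(u)|\le C(1+|u|)^{-\delta}\quad\text{for some }\delta>0.\tag{1.5}$$

Theorem 2.1 below gives both sides of the dichotomy, and the boundary between them, under (1.2) and $h\to0$, $nh\to\infty$, for all kernels of bounded variation and some rougher ones. Theorems 2.2 and 2.3 give a normal and a Poisson limit under (1.3). Theorem 2.4 shows that our regularity exponent for the kernel is sharp.

The earlier proofs rest on conditional or bivariate densities, and without (1.5) these need not exist. With lattice innovations, the conditional distribution of $X_t$ given the innovations up to time 0 is discrete for every $t$. It can sit on a grid of mesh about $t^{-\beta}$, which is not summable in $t$ under (1.2). Moreover, every pair $(X_0,X_t)$ can have a singular distribution (Theorem 2.4), so the bivariate density expansion of Giraitis *et al.* (1996) is unavailable.

The missing randomness comes from the remote past that $X_0$ and $X_t$ share, at lags up to about $t^2$. It yields, for intervals $I,I'$ of length $h$ and every $\alpha<1+\theta$,

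$$P(X_0\in I,\ X_t\in I')\le Ch(h+t^{-\alpha}).\tag{1.6}$$

The term $t^{-\alpha}$ can be taken summable however strong the memory is. We also prove that the probability in (1.6) is $o(h)$ for each fixed $t$, although no joint density need exist. These two estimates are the new ingredients. We combine them with martingale decompositions of the kind used by Ho and Hsing (1996), Honda (2000) and Wu and Mielniczuk (2002).

Section 2 contains the theorems and their proofs. The two estimates are proved in Section 3. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Asymptotic distribution of the estimator

Fix distinct points $x_1,\dots,x_l$, and let $\zeta_0,\dots,\zeta_l$ be independent standard normal variables. For a function $g$ put

$$\tau_g(\delta)=\int\sup\{|g(y')-g(y'')|:\ y',y''\in(y-\delta,y+\delta)\}\,dy.$$

This is the averaged modulus of Sendov and Popov (1988). For $0<s\le1$, let $V^s$ be the class of bounded measurable functions with compact support and $\tau_g(\delta)=O(\delta^s)$ as $\delta\to0$. A kernel of bounded variation belongs to $V^1$. A Hölder kernel of exponent $s$ belongs to $V^s$.

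THEOREM 2.1. *Assume (1.2), $K\in V^s$ for some $s>1/4$, $h\to0$ and $nh\to\infty$. Put $d_n^2=(nh)^{-1}+\operatorname{Var}(\bar X_n)$. Along any subsequence on which $\operatorname{Var}(\bar X_n)/d_n^2\to\rho\in[0,1]$,*

$$\Big(\frac{\hat f(x_i)-E\hat f(x_i)}{d_n}\Big)_{i\le l}\xrightarrow{D}\Big(\Big\{(1-\rho)f(x_i)\int K^2\Big\}^{1/2}\zeta_i-\rho^{1/2}f'(x_i)\zeta_0\Big)_{i\le l},\tag{2.1}$$

*and the covariance matrices converge as well. In particular, if $hn^{1-\theta}L^2(n)\to0$, then*

$$(nh)^{1/2}\big(\hat f(x_i)-E\hat f(x_i)\big)_{i\le l}\xrightarrow{D}N\Big(0,\int K^2\,\operatorname{diag}\{f(x_1),\dots,f(x_l)\}\Big).\tag{2.2}$$

*If $f'(x_i)\ne0$ for some $i$, this bandwidth condition is also necessary for (2.2).*

The next theorem locates the effect of dependence in the low frequencies. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put

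$$W_T(y)=\frac1{2\pi}\int\chi(u/T)e^{-\mathrm iuy}du,\qquad B=B_n=\exp\{(\log n)^{1/2}\}.$$

We only use that $B$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Define

$$\tilde f(y)=\frac1n\sum_{t=1}^nW_B(y-X_t),\qquad f^*(x)=\int K(z)\tilde f(x+hz)\,dz.$$

Thus $f^*$ is obtained from $\hat f$ by smoothly cutting off the frequencies above $B$.

THEOREM 2.2. *Assume (1.3), with no moment condition. Let $K$ be of bounded variation, $nh\to\infty$ and $hB\to0$. Then $(nh)^{1/2}(\hat f(x_i)-f^*(x_i))_{i\le l}$ converges to the normal distribution in (2.2).*

Set $a_j=0$ for $j<0$, and put $\sigma_{n,p}=\{\sum_{k\le n}(\sum_{t=1}^n|a_{t-k}|)^p\}^{1/p}$.

COROLLARY 2.1. *Assume (1.3) and $E|\epsilon_0|^p<\infty$ for some $p\in[1,2]$. Let $K$ be of bounded variation, $nh\to\infty$, $h=O(n^{-\eta})$ for some $\eta>0$, and $h\sigma_{n,p}^2/n\to0$. Then (2.2) holds.*

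For $p=2$ and $\theta\ge1$ we have $\sigma_{n,2}^2\le n^{1+o(1)}$, so the last condition is automatic. At the smallest scale the limit is again that of an i.i.d. sample.

THEOREM 2.3. *Assume (1.3), with no moment condition. The point processes $\sum_{t=1}^n\delta_{n(X_t-x_i)}$, $i=1,\dots,l$, converge jointly in distribution to independent Poisson processes on $R$ with constant intensities $f(x_i)$.*

THEOREM 2.4. *Let $0<\theta<1$ and $P(\epsilon_0=\pm1)=1/2$. There are coefficients with $a_0=1$ and $a_j\sim j^{-\beta}$ for which the following hold.*

(i) *For every $t\ge1$, the distribution of $X_t-X_0$, and hence that of $(X_0,X_t)$, is singular.*

(ii) *Let $0<s<1/4$ and $f(x)>0$. There are a symmetric Hölder kernel of exponent $s$ and a bandwidth $h=n^{-\gamma}$ with $1-\theta<\gamma<1$ such that $(nh)^{1/2}(\hat f(x)-E\hat f(x))$ is not tight.*

*Remark 2.1.* Since $f$ is smooth, the usual bias expansion holds. For symmetric $K$,
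$$E\hat f(x)-f(x)=\frac{h^2}2f''(x)\int z^2K(z)dz+O(h^4).$$

*Remark 2.2.* We prove no limit theorem for the maximal deviation, and we leave the case $s=1/4$ open. When $\rho=1$ and $f'(x_i)=0$, the limit in (2.1) is degenerate. Under its assumptions, Theorem 2.2 still applies at such points.

We now introduce the notation for the proofs. We work with functions of the form

$$g(y)=\sum_{i=1}^lK_i\Big(\frac{y-x_i}h\Big),\qquad K_i\in V^s\text{ fixed}.\tag{2.3}$$

Write $g^\flat=g*W_B$, $g^\sharp=g-g^\flat$, and $S(\varphi)=\sum_{t=1}^n\varphi(X_t)$ for bounded $\varphi$. Then

$$S(g)=S(g^\sharp)+n\int g\tilde f.\tag{2.4}$$

Fix $\alpha\in(1,1+\theta)$. Only two cases will occur. Either $s=1$, and we put $\Xi_n=0$, or $2s\alpha<1$, and we put $\Xi_n=(nh)^2(hn^\alpha)^{-2s}$.

Let $\mathcal S_t=\sigma(\epsilon_k:k\le t)$. For an integer $m\ge1$, divide $\{1,\dots,n\}$ into the blocks $\mathcal B_b=\{t\le n:(b-1)m<t\le bm\}$, $b\ge1$. Put $t^-=(b-1)m$ for $t\in\mathcal B_b$, and define

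$$R(\varphi)=\sum_{t=1}^nE\{\varphi(X_t)\mid\mathcal S_{t^-}\},\qquad Z(\varphi)=S(\varphi)-R(\varphi).$$

With $G_b=\sum_{t\in\mathcal B_b}g(X_t)$ and $\mu_b=E\{G_b\mid\mathcal S_{(b-1)m}\}$, the variable $Z(g)=\sum_b(G_b-\mu_b)$ is a sum of martingale differences.

We repeatedly use the following fact. If $y_{n,m}\ge0$ and $\lim_m\limsup_ny_{n,m}=0$, then $y_{n,m_n}\to0$ for some sequence $m_n\to\infty$. One sequence can serve finitely many such arrays. We refer to this as letting $m$ grow slowly.

PROOF OF THEOREM 2.1. We use Lemmas 2.1 and 2.2 below. Decrease $s$ so that $1/4<s<1/(2+2\theta)$, and take $\alpha$ so close to $1+\theta$ that $2s(\alpha-1)>\theta/2$. Put $v_n=nhd_n$, so that $v_n^2=nh+h^2\sigma_n^2$. Since

$$\frac{\Xi_n}{(nh)^2}=(nh)^{-2s}n^{-2s(\alpha-1)},\qquad d_n^2\ge(nh)^{-1/2}\frac{\sigma_n}n=(nh)^{-1/2}n^{-\theta/2+o(1)},$$

we have $\Xi_n=o(v_n^2)$.

We use the Cramér–Wold device. Take $K_i=\lambda_iK$ in (2.3), so that $S(g)=nh\sum_i\lambda_i\hat f(x_i)$. By (2.4) and Lemma 2.2(iii),

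$$S(g)-ES(g)=S(g^\sharp)-ES(g^\sharp)-h\sum_i\lambda_if'(x_i)\sum_{t=1}^nX_t+o_{L^2}(v_n).\tag{2.5}$$

Write $\sigma_n^{-1}\sum_{t=1}^nX_t=\sum_{k\le n}c_k\epsilon_k$, where $\sum c_k^2=1$. Any sum of $n$ consecutive $|a_j|$ is $O(n^{1-\beta}L(n))$, so $\max|c_k|=O(n^{-1/2})$.

Passing to a further subsequence, we may assume that $hB\ge c$ or that $hB\to0$. In the first case $nh=o(h^2\sigma_n^2)$, so $\rho=1$ and $\|S(g^\sharp)\|_2=o(v_n)$ by (2.8). The result then follows from (2.5) and Lindeberg's theorem.

Suppose that $hB\to0$, and let $m$ grow slowly. By (2.9), we may replace $S(g^\sharp)-ES(g^\sharp)$ in (2.5) with $Z(g)$. Put $D_b=(nh)^{-1/2}(G_b-\mu_b)$. Then $\max_b|D_b|\le Cm(nh)^{-1/2}\to0$. By (2.10), (2.11) and the Cauchy–Schwarz inequality,

$$E\Big|\sum_bD_b^2-\frac{S(g^2)}{nh}\Big|\to0.$$

For small $h$ the function $g^2$ has the form (2.3), with $K_i^2\in V^s$. Applying (2.4), (2.8) and Lemma 2.2(i) to it, we obtain

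$$\sum_bD_b^2\to\varsigma^2:=\sum_i\lambda_i^2f(x_i)\int K^2\quad\text{in }L^1.\tag{2.6}$$

The proof of (2.6) has used only (1.3).

To include the sample mean, extend the blocks to $b\le0$, put $D_b=0$ there, and let $\Delta_b=\sum_{k\in\mathcal B_b}c_k\epsilon_k$. We claim that for fixed $m$, and hence for slowly growing $m$,

$$\max_b|\Delta_b|\xrightarrow{P}0,\qquad E\Big|\sum_b\Delta_b^2-1\Big|\to0,\qquad\sum_bE|D_b\Delta_b|\to0.\tag{2.7}$$

The first relation follows from $|\Delta_b|\le m\max_k|c_k\epsilon_k|$ and the Lindeberg condition. For the second, $\sum c_k^2\epsilon_k^2\to1$ in $L^1$ by truncation, and the sum of the cross terms has second moment at most $2m\max c_k^2$. For the third, we have for every $M>0$

$$E|(G_b-\mu_b)\epsilon_k|\le Cm\big(Mh+h^{1/2}\|\epsilon_0I(|\epsilon_0|>M)\|_2\big).$$

Use $\sum_{k=1}^n|c_k|\le n^{1/2}$, let $n\to\infty$, and then let $M\to\infty$. This proves (2.7).

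By McLeish (1974), the row sums of a martingale difference array are asymptotically $N(0,v)$ if the largest term is bounded in $L^2$ and tends to 0 in probability, and the sum of squares tends in probability to the constant $v$. Discard blocks so far in the past that their total variance tends to 0. By (2.6) and (2.7), the theorem applies to every linear combination of $D_b$ and $\Delta_b$. Hence

$$\Big((nh)^{-1/2}Z(g),\ \sigma_n^{-1}\sum_{t=1}^nX_t\Big)\xrightarrow{D}(\varsigma\zeta_1,\zeta_0).$$

The second moments also converge, by (2.6) and (2.7). Together with (2.5), this gives (2.1) and the convergence of the covariances.

Finally, $nh\operatorname{Var}(\bar X_n)\sim c_\theta hn^{1-\theta}L^2(n)$. If this tends to 0, then (2.1) is (2.2). Otherwise $\rho>0$ along a subsequence. If $f'(x_i)\neq0$, the $i$-th coordinate in (2.2) then has a normal limit with a larger variance, or is not tight. □

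LEMMA 2.1. *Assume (1.3), $h\to0$ and $nh\ge1$, and let $g$ be as in (2.3). Then*

$$\|S(g^\sharp)\|_2^2=O(nh+\Xi_n).\tag{2.8}$$

*If also $hB\to0$, there are numbers $\pi_m\to0$ such that for each fixed $m$, as $n\to\infty$,*

$$\|S(g^\sharp)-Z(g)\|_2^2\le(\pi_m+o(1))nh+O(\Xi_n),\tag{2.9}$$

$$\sum_bE\mu_b^2\le(\pi_m+o(1))nh,\tag{2.10}$$

$$\sum_b\ \sum_{t\ne t'\in\mathcal B_b}E|g(X_t)g(X_{t'})|=o(nh).\tag{2.11}$$

PROOF. For $0\le k\le m$, let $X_0^{(k)}$ be $X_0$ with $\epsilon_0,\dots,\epsilon_{1-k}$ replaced by independent copies. For $t\ge1$, write $(U,V)=(X_0^{(k)},X_t)$ and $T=t^\alpha$. We first show that for large $n$, with $C$ depending on $m$,

$$|Eg^\sharp(U)g^\sharp(V)|\le Ch^2n^{-2}+C\begin{cases}h/T,&hT\le1,\\ h^2(hT)^{-2s},&hT>1.\end{cases}\tag{2.12}$$

Put $T'=\max(T,B)$, and split $g^\sharp=g_1+g_2$, where

$$g_1=g*W_{T'}-g*W_B,\qquad g_2=g-g*W_{T'}.$$

Both have $L^1(R)$ norm $O(h)$. If $T\le B$, then $g_1=0$. Otherwise the Fourier transform of $g_1$ is $O(h)$ and vanishes unless $B\le|u|\le2T$.

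By (3.2) and Lemma 3.1(ii), the Fourier transform of the signed measure $E\{g_1(U);V\in\cdot\,\}$ therefore has $L^1$ norm at most

$$Ch\iint_{B\le|u|\le2T}e^{-q_t(u,v)}du\,dv\le Ch\int_B^\infty re^{-r^\kappa}dr\le Chn^{-2}.$$

So this measure has a density bounded by $Chn^{-2}$, and $|Eg_1(U)g^\sharp(V)|\le Ch^2n^{-2}$. The same argument with $u$ and $v$ exchanged bounds $Eg_2(U)g_1(V)$.

It remains to bound $E|g_2(U)g_2(V)|$. Let $I_j=[j/T,(j+1)/T)$ and $\|g_2\|_*=T^{-1}\sum_j\sup_{I_j}|g_2|$. By (3.6), the measure $P(U\in\cdot\,,V\in I_j)$ has a density bounded by $C/T$. Hence

$$E|g_2(U)g_2(V)|\le C\|g_2\|_*\int|g_2|.\tag{2.13}$$

Now $|g_2(y)|\le\int|g(y)-g(y-z/T')||W_1(z)|dz$. For $y\in I_j$, both arguments of $g$ are at distance less than $(1+|z|)/T$ from every point of $I_j$. Also $\tau_g(\delta)\le C\{h(\delta/h)^s+\delta\}$ for all $\delta>0$, and $W_1$ is a Schwartz function. Thus

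$$\int|g_2|\le\|g_2\|_*\le\int\tau_g\Big(\frac{1+|z|}T\Big)|W_1(z)|dz\le C\{h(hT)^{-s}+T^{-1}\}.$$

When $hT>1$, use this for both factors in (2.13). When $hT\le1$, use it for $\|g_2\|_*$, together with $\int|g_2|\le Ch$. This proves (2.12).

Summing (2.12), we get for every $t_0\ge0$

$$n\sum_{t_0<t<n}\max_{k\le m}|Eg^\sharp(X_0^{(k)})g^\sharp(X_t)|\le C\Big(nh\sum_{t>t_0}t^{-\alpha}+\Xi_n+h^2\Big).\tag{2.14}$$

Since $Eg^\sharp(X_0)^2=O(h)$, the case $k=t_0=0$ gives (2.8).

Now assume $hB\to0$. The function $g$ is bounded and is supported by a bounded number of intervals of length $h$. So (3.7) gives $E|g(U)g(V)|=o(h)$ for each fixed $t$, and (2.11) follows. Moreover, $\sup|g^\flat|=O(hB)=o(1)$ and $E|g^\flat(X_0)|=O(h)$. Consequently

$$Eg^\flat(X_0)^2=o(h),\qquad E|g^\sharp(U)g^\sharp(V)|=o(h)\quad\text{for fixed }t.\tag{2.15}$$

For $t<t'$ and bounded $\varphi$, we have $t^-\le t'^-$, and so

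$$E\big[E\{\varphi(X_t)\mid\mathcal S_{t^-}\}E\{\varphi(X_{t'})\mid\mathcal S_{t'^-}\}\big]=E\varphi(X_0^{(t-t^-)})\varphi(X_{t'-t}).$$

Use (2.15) for lags up to $t_0$ and (2.14) for the others, and let $t_0\to\infty$ after $n\to\infty$. The off-diagonal terms of $ER(g^\sharp)^2$ then sum to $o(nh)+O(\Xi_n)$. The off-diagonal terms of $\sum_bE\mu_b^2$ involve only lags below $m$, so they sum to $o(nh)$.

For the diagonal terms, let $F_k$ and $F$ be the distribution functions of $\sum_{j<k}a_j\epsilon_{-j}$ and $X_0$. Since $F$ is continuous, $\eta_k=\sup|F_k-F|\to0$. Under $F_k$, an interval of length $h$ has probability at most $2\eta_k+Ch$. Hence, with $k=t-t^-$ and $C$ independent of $m$,

$$E\big[E\{g(X_t)\mid\mathcal S_{t^-}\}^2\big]\le C(\eta_k+h)E|g(X_t)|\le C(\eta_k+h)h.$$

By (2.15), the same bound holds for $g^\sharp$ up to $o(h)$. Take $\pi_m=Cm^{-1}\sum_{k=1}^m\eta_k$ with $C$ large enough. We obtain (2.10), and the bound in (2.9) for $2ER(g^\sharp)^2$. Finally,
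$$S(g^\sharp)-Z(g)=R(g^\sharp)-Z(g^\flat),\qquad EZ(g^\flat)^2\le nmEg^\flat(X_0)^2=o(nh).$$
This proves (2.9). □

LEMMA 2.2. *Assume (1.3).*

(i) $E\sup_y|\tilde f(y)-f(y)|\to0$.

(ii) *If $E|\epsilon_0|^p<\infty$ with $1\le p\le2$, then*
$$\big\|\sup_y|\tilde f(y)-E\tilde f(y)|\big\|_p\le C(B^3n^{-1/2}+\sigma_{n,p}/n).$$

(iii) *Under (1.2),*
$$\big\|\sup_y|\tilde f(y)-E\tilde f(y)+f'(y)\bar X_n|\big\|_2=o(\sigma_n/n).$$

PROOF. Let $\phi_X$ be the characteristic function of $X_0$, and put $\Phi_n(u)=n^{-1}\sum_te^{\mathrm iuX_t}$. The Fourier transforms of $\tilde f$, $f$ and $-f'$ are $\chi(u/B)\Phi_n(u)$, $\phi_X(u)$ and $\mathrm iu\phi_X(u)$. We bound each supremum by the integral of the modulus of the corresponding transform. Lemma 3.1(i) gives $|\phi_X(u)|\le Ce^{-|u|^\kappa}$.

(i) Apply Lemma 3.1(ii), with $m=0$, to the lags $t\ge|u|$. For large $|u|$ it gives

$$E|\Phi_n(u)|^2\le\frac1n+\frac2n\sum_{t=1}^{n-1}e^{-q_t(-u,u)}\le\frac{C|u|}n+2e^{-|u|^\kappa}.$$

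So for large $M$, the range $|u|>M$ contributes at most $CB^{3/2}n^{-1/2}+C\int_M^\infty e^{-u^\kappa/2}du$. The range $|u|\le M$ contributes $o(1)$, by the ergodic theorem and bounded convergence.

(ii) We have $e^{\mathrm iuX_t}-\phi_X(u)=\sum_{j\ge0}\xi_{t,j}$ in $L^2$, where

$$\begin{aligned}\xi_{t,j}&=E\{e^{\mathrm iuX_t}\mid\mathcal S_{t-j}\}-E\{e^{\mathrm iuX_t}\mid\mathcal S_{t-j-1}\}\\&=\Big\{\prod_{k<j}\phi(ua_k)\Big\}\{e^{\mathrm iua_j\epsilon_{t-j}}-\phi(ua_j)\}\exp\Big(\mathrm iu\sum_{k>j}a_k\epsilon_{t-k}\Big).\end{aligned}$$

For each $j$, orthogonality gives $\|\sum_{t=1}^n\xi_{t,j}\|_2\le n^{1/2}$. We use this for $j<u^2$. For $j\ge u^2$, Lemma 3.1(i) gives $\|\xi_{t,j}\|_p\le C|u|e^{-|u|^\kappa}|a_j|$.

Grouped according to the value of $t-j$, the latter terms are martingale differences. For these, $\|\sum Y_k\|_p^p\le C\sum\|Y_k\|_p^p$ (von Bahr and Esseen (1965)). Therefore

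$$n\|\Phi_n(u)-\phi_X(u)\|_p\le(1+u^2)n^{1/2}+C|u|e^{-|u|^\kappa}\sigma_{n,p}.\tag{2.16}$$

Integrating over $|u|\le2B$ proves (ii).

(iii) Since $a_j>0$ for large $j$, we have $\sigma_{n,2}=\sigma_n+O(n^{1/2})$. Also $B^3n^{1/2}=o(\sigma_n)$. Fix $u$. As $a\to0$, $\{e^{\mathrm iua\epsilon_0}-\phi(ua)\}/a\to\mathrm iu\epsilon_0$ in $L^2$. The formula for $\xi_{t,j}$ thus shows that

$$\|\xi_{t,j}-\mathrm iu\phi_X(u)a_j\epsilon_{t-j}\|_2=o(a_j)\qquad(j\to\infty).$$

Any fixed number of indices $j$ contribute $O(n^{1/2})$ to the sum over $t$. Grouping the others as in (ii), we find

$$n\|\Phi_n(u)-\phi_X(u)-\mathrm iu\phi_X(u)\bar X_n\|_2=o(\sigma_n).$$

By (2.16) and dominated convergence, this may be integrated over $|u|\le M$. Again by (2.16), the range $|u|>M$ contributes at most $CB^3n^{1/2}+C\sigma_n\int_M^\infty ue^{-u^\kappa}du$. Let $M\to\infty$. □

PROOF OF THEOREM 2.2 AND COROLLARY 2.1. Take $K_i=\lambda_iK$ and $s=1$, so that $\Xi_n=0$. By (2.4),
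$$S(g^\sharp)=nh\sum_i\lambda_i\{\hat f(x_i)-f^*(x_i)\}.$$
Let $m$ grow slowly. Then (2.9) gives $\|S(g^\sharp)-Z(g)\|_2^2=o(nh)$. By (2.6) and McLeish's theorem, $(nh)^{-1/2}Z(g)\xrightarrow{D}N(0,\varsigma^2)$. This proves the theorem.

Since $EZ(g)=0$, we also have $ES(g^\sharp)=o((nh)^{1/2})$. Under the assumptions of the corollary, Lemma 2.2(ii) gives $(nh)^{1/2}\|f^*(x_i)-Ef^*(x_i)\|_p\to0$. Hence (2.2) holds. □

PROOF OF THEOREM 2.3. Take $h=1/n$, and let $K_i$ be the indicator of a finite union $E_i$ of bounded intervals. For large $n$, $g$ is an indicator. Put $\lambda=\sum_if(x_i)|E_i|$, so that $ES(g)\to\lambda$.

By Kallenberg's criterion (Resnick (1987), Proposition 3.22), convergence to a simple point process follows from convergence of the expected counts and the void probabilities of such sets. We apply it on $\{1,\dots,l\}\times R$. It is therefore enough to show that $S(g)$ is asymptotically Poisson with mean $\lambda$.

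Let $m$ grow slowly. By (2.4), (2.9) and Lemma 2.2(i),

$$\sum_b\mu_b=n\int g\tilde f+S(g^\sharp)-Z(g)\xrightarrow{P}\lambda.$$

By (2.10), $\max_b\mu_b\xrightarrow{P}0$. By (2.11), $\sum_bEG_b(G_b-1)\to0$. Put $p_b=P(G_b\ge1\mid\mathcal S_{(b-1)m})$. Since
$$0\le G_b-I(G_b\ge1)\le G_b(G_b-1),$$
we have $\sum_bp_b\xrightarrow{P}\lambda$ and $\max_bp_b\xrightarrow{P}0$.

For adapted events, these two conditions on the conditional probabilities imply that the number of events which occur is asymptotically Poisson with mean $\lambda$ (Freedman (1974), Durrett and Resnick (1978)). Finally, $S(g)=\sum_bI(G_b\ge1)$ with probability tending to 1. □

PROOF OF THEOREM 2.4. Let $\delta_1>\delta_2>\cdots$ be negative integer powers of 2. Put $J_0=0$ and $J_k=\lfloor(k\delta_k)^{-1/\beta}\rfloor$. Since $2-1/\beta>0$, we can let $\delta_k$ decrease so fast that $J_k$ is strictly increasing and

$$\sum_{i>k}\delta_i^{2-1/\beta}\le J_k^{-2\beta-1}\qquad(k\ge1).$$

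Note that $k=J_k^{o(1)}$. Define $a_0=1$ and

$$a_j=\delta_k\lfloor j^{-\beta}/\delta_k\rfloor,\qquad J_{k-1}<j\le J_k.$$

In this range the error $e_j=j^{-\beta}-a_j$ satisfies $0\le e_j<\delta_k\le j^{-\beta}/k$. Hence $a_j\sim j^{-\beta}$. Since $a_{J_k}\ge k\delta_k>(J_k+1)^{-\beta}$, we have $e_{J_k}\le J_k^{-\beta-1}$. Also $\sum_{j>J_k}e_j^2\le\sum_{i>k}J_i\delta_i^2\le J_k^{-2\beta-1}$. It follows that

$$\sum_{j\ge J_k}(a_{j+1}-a_j)^2\le CJ_k^{-2\beta-1}\le Ck^2\delta_k^2/J_k.$$

In the expression $X_t-X_{t-1}=\epsilon_t+\sum_{j\ge0}(a_{j+1}-a_j)\epsilon_{t-1-j}$, the first term and the terms with $j<J_k$ belong to $\delta_k\mathbb Z$. Therefore

$$E\max_{1\le t\le n}\operatorname{dist}\Big(\frac{X_t-X_0}{\delta_k},\mathbb Z\Big)\le CnkJ_k^{-1/2}.\tag{2.17}$$

For fixed $t$ this gives $E\exp\{2\pi\mathrm i(X_t-X_0)/\delta_k\}\to1$. By the Riemann–Lebesgue lemma, the distribution of $X_t-X_0$ has no absolutely continuous part. This proves (i).

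For (ii), choose $\gamma\in(1-\theta,1)$ with

$$(1-\gamma)/2-s(1+\theta-\gamma)>0.\tag{2.18}$$

This is possible because the left-hand side equals $\theta(1/2-2s)>0$ at $\gamma=1-\theta$. Let $\mathcal K$ be the Banach space of even Hölder functions of exponent $s$ on $R$ that vanish outside $[-1,1]$. For $H\in\mathcal K$, let $\hat f_H$ be (1.4) with $H$ in place of $K$, and put

$$\Lambda_n(H)=(nh)^{1/2}\{\hat f_H(x)-E\hat f_H(x)\}.$$

Fix a smooth nonnegative $H_0\in\mathcal K$ with integral 1. By Theorem 2.1, $\{\Lambda_n(H_0)\}$ is tight and $\hat f_{H_0}(x)\xrightarrow{P}f(x)$.

Take $n=n_k=\lfloor J_k^{1/2}/k^2\rfloor$ and $\omega_k=2\pi h/\delta_k=n_k^{1+\theta-\gamma+o(1)}$. The functions $H_k(y)=\omega_k^{-s}H_0(y)\cos(\omega_ky)$ are bounded in $\mathcal K$. By (2.17),

$$\hat f_{H_k}(x)=\omega_k^{-s}\big[f(x)\cos\{2\pi(X_0-x)/\delta_k\}+o_P(1)\big].$$

Since $X_0$ has a density, the angle is asymptotically uniform modulo $2\pi$. By (2.18), $(n_kh)^{1/2}\omega_k^{-s}\to\infty$. Hence $\{\Lambda_{n_k}(H_k)\}$ is not tight.

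The $\Lambda_n$ are continuous linear maps from $\mathcal K$ to the space of random variables with convergence in probability. In that space the bounded sets are the tight ones. If $\{\Lambda_n(H)\}$ were tight for every $H$, the uniform boundedness principle (Rudin (1991), Theorems 2.4 and 2.6) would make $\{\Lambda_{n_k}(H_k)\}$ tight. So tightness fails for some $H$. It then fails for the kernel $K=H+(1-\int H)H_0$. □

*Remark 2.3.* The same example shows that the remote past is needed. Suppose the process is started at time 1, with $\epsilon_k=0$ for $k\le0$. For $n=J_k$ the whole sample lies in $\delta_k\mathbb Z$, and $\delta_k=n^{-\beta+o(1)}$. If $h=n^{-\gamma}$ with $\beta<\gamma<1$, then $\hat f(x)=0$ for all large $k$ whenever $x-1/3$ is a dyadic rational. Such points are dense, so the estimator is not even pointwise consistent. Theorem 2.1 nevertheless holds for the stationary process at these bandwidths.

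## 3. Technical lemmas

Throughout this section we assume only (1.3). Using the small coefficients of an infinite convolution to bound its characteristic function is an old idea; see Wintner (1934). The use of subadditivity and sums of level sets in concentration problems goes back to Halász (1977).

Let $\tilde\epsilon$ be the difference of two independent copies of $\epsilon_0$, and put

$$\psi(z)=\tfrac12\{1-|\phi(z)|^2\}=\tfrac14E|e^{\mathrm iz\tilde\epsilon}-1|^2.$$

Then $|\phi|\le e^{-\psi}$, and $\psi^{1/2}$ is even and subadditive. Since $\epsilon_0$ is not constant, there is $z_0>0$ such that $\psi(z)\ge cz^2$ for $|z|\le z_0$. Fix $m\ge0$ and define, for $t\ge1$,

$$q_t(u,v)=\sum_{0\le j<t}\psi(va_j)+\sum_{j\ge m}\psi(ua_j+va_{j+t}).\tag{3.1}$$

The three-series theorem gives $\sum_jE\min(1,a_j^2\tilde\epsilon^2)<\infty$. So the series in (3.1) converges locally uniformly, and $q_t$ is continuous. By Minkowski's inequality, $q_t^{1/2}$ is subadditive on $R^2$, and it is even. With $X_0^{(k)}$ as in the proof of Lemma 2.1,

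$$|E\exp(\mathrm iuX_0^{(k)}+\mathrm ivX_t)|\le e^{-q_t(u,v)},\qquad0\le k\le m.\tag{3.2}$$

LEMMA 3.1. *Let $1<\alpha<1+\theta$. There are $\kappa>0$ and $r_0$, not depending on $t$, such that the following hold.*

(i) $\sum_{j<u^2}\psi(ua_j)\ge|u|^\kappa$ *for $|u|\ge r_0$.*

(ii) $q_t(u,v)\ge r^\kappa$ *whenever $r=\max(|u|,|v|)\ge r_0$ and $\min(|u|,|v|)\le2t^\alpha$.*

*In particular, $X_0$ has a density with bounded derivatives of all orders.*

PROOF. Since $\beta/\alpha>1/2$, we can choose $\beta'\in(1/2,\beta)$ such that

$$\beta'-\beta+\tfrac12>0,\qquad\beta'-\beta-\tfrac12+\beta'/\alpha>0.\tag{3.3}$$

By (1.3), a sufficiently large fixed integer $\nu\ge2$ satisfies, for all large $j$,

$$A_{\nu j}\le A_j/2,\qquad A_jA_{(2\nu-1)j}\ge2A_{\nu j}^2.\tag{3.4}$$

Put $J=\lceil r^{1/\beta'}\rceil$. For large $r$ we have $J\ge m$, $\nu J<r^2$, and $r|a_j|\le z_0/2$ for all $j\ge J$. Also $rA_J=J^{\beta'-\beta+1/2+o(1)}$. Part (i) follows, with $r=|u|$, from

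$$\sum_{J\le j<\nu J}\psi(ra_j)\ge cr^2(A_J^2-A_{\nu J}^2)\ge cr^2A_J^2.$$

For (ii), let $D=\{\sum_{j\ge J}(ua_j+va_{j+t})^2\}^{1/2}$. Then $q_t(u,v)\ge cD^2$, and the triangle inequality in $\ell^2$ gives

$$\big||u|A_k-|v|A_{k+t}\big|\le D,\qquad k\ge J.\tag{3.5}$$

Suppose first that $t\ge\nu J$. If $|v|=r$, the first sum in (3.1) is at least $cr^2A_J^2$. If $|u|=r$, then $D\ge r(A_J-A_{J+t})\ge rA_J/2$. In both cases (ii) follows.

Suppose now that $t<\nu J$. We show that a small $D$ would force $A_k$ to be nearly geometric, which (3.4) forbids. Put $N=\lceil J/t\rceil$ and $J'=Nt$, so that $J\le J'\le(\nu+1)J$. By (1.3), $A_*:=A_{(2\nu-1)J'}\ge cA_J$. If $D\ge rA_*/2$ we are done, so assume $D<rA_*/2$.

Let $k$ run through $J',J'+t,\dots,(2\nu-1)J'-t$. The larger of $|u|A_k$ and $|v|A_{k+t}$ is at least $rA_*$. By (3.5), the smaller is at least $rA_*/2$. Thus $\min(|u|,|v|)\ge cr$, and the hypothesis of (ii) gives $t\ge cJ^{\beta'/\alpha}$. We also obtain

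$$\Big|\log\frac{A_k}{A_{k+t}}-\log\Big|\frac vu\Big|\Big|\le\frac{2D}{rA_*}.$$

Sum the expression inside the absolute value over the $(\nu-1)N$ steps from $J'$ to $\nu J'$. Subtract the sum over the $(\nu-1)N$ steps from $\nu J'$ to $(2\nu-1)J'$. The terms $\log|v/u|$ cancel, and (3.4) yields

$$\log2\le\log\frac{A_{J'}A_{(2\nu-1)J'}}{A_{\nu J'}^2}\le\frac{4(\nu-1)ND}{rA_*}.$$

Since $N\le(\nu+1)J/t$,

$$D\ge crA_J\,t/J\ge J^{\beta'-\beta-1/2+\beta'/\alpha+o(1)}.$$

The exponent is positive by (3.3), and the estimates are uniform in $t$. □

For fixed $t$, Lemma 3.1 says nothing when both frequencies are large, and Theorem 2.4 shows that $e^{-q_t}$ need not be integrable. The next lemma supplies what is needed there.

LEMMA 3.2. *For fixed $m\ge0$ and $t\ge1$,*

$$\int_{-H}^H\int_Re^{-q_t(u,v)}du\,dv=o(H)\qquad(H\to\infty).$$

PROOF. Write $Q=q_t^{1/2}$. By Lemma 3.1(ii), $Q(u,0)^2\ge|u|^\kappa$ for large $|u|$. Since $Q(u,v)\ge Q(u,0)-Q(0,v)$, the function $Q(\cdot,v)$ attains its minimum $d(v)$ at some point $w(v)$. The function $d$ is even and subadditive. As $d(v)\le Q(0,v)$, it is also continuous.

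We have $Q(u-w(v),0)\le Q(u,v)+d(v)\le2Q(u,v)$. Hence
$$q_t(u,v)\ge d(v)^2/2+q_t(u-w(v),0)/8,$$
and so $\int_Re^{-q_t(u,v)}du\le Ce^{-d(v)^2/2}$. It is therefore enough to prove that for each $M$, the set $\Gamma=\{v:d(v)\le M\}$ satisfies $|\Gamma\cap[-H,H]|=o(H)$.

Suppose instead that $|\Gamma\cap[-H,H]|\ge\eta H$ along a sequence $H\to\infty$, for some $\eta>0$. Each fixed translate of $\Gamma$ satisfies the same bound up to $O(1)$. So at most $2/\eta$ translates can be pairwise disjoint. Take a maximal disjoint family $\{\Gamma+v_i\}$. Every translate $\Gamma+v$ meets one of its members, so $v\in v_i+\Gamma-\Gamma$ for some $i$. Thus

$$\sup_vd(v)\le2M+\max_id(v_i)<\infty.$$

Subadditivity now gives

$$Q\big(w(v+v')-w(v)-w(v'),0\big)\le3\sup d,\qquad Q(w(v),0)\le\sup d+Q(0,v).$$

Since $Q(u,0)\to\infty$ as $|u|\to\infty$, the quantity $w(v+v')-w(v)-w(v')$ is bounded, and $w$ is locally bounded.

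We follow Hyers (1941). The limit $\ell(v)=\lim_k2^{-k}w(2^kv)$ exists, is additive, and differs from $w$ by a bounded function. Being additive and locally bounded, it has the form $\ell(v)=\lambda v$. Consequently

$$\sup_vQ(\lambda v,v)\le\sup_v\{d(v)+Q(\lambda v-w(v),0)\}<\infty.$$

So $\sum_{j\ge m}\psi\big(v(\lambda a_j+a_{j+t})\big)$ is bounded in $v$. For $z\ne0$, the average of $\psi(vz)$ over $0\le v\le H$ tends to $P(\tilde\epsilon\ne0)/2>0$. Hence $\lambda a_j+a_{j+t}=0$ for all but finitely many $j$. Then $A_{k+t}=|\lambda|A_k$ for all large $k$, which contradicts (1.3). □

LEMMA 3.3. *Fix $m\ge0$ and $1<\alpha<1+\theta$. For $0\le k\le m$, $t\ge1$ and all bounded intervals $I,I'$,*

$$P(X_0^{(k)}\in I,\ X_t\in I')\le C|I|\max(|I'|,t^{-\alpha}).\tag{3.6}$$

*For fixed $t$, as $h\to0$,*

$$\sup_{|I|=|I'|=h}P(X_0^{(k)}\in I,\ X_t\in I')=o(h).\tag{3.7}$$

PROOF. We use the smoothing argument of Esseen (1966). The function $y\mapsto\int_{-1}^1(1-|u|)e^{\mathrm iuy}du$ is nonnegative, and it is bounded away from 0 on $[-1,1]$. Majorize each indicator by a multiple of a translate and dilate of this function. By (3.2),

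$$P(X_0^{(k)}\in I,\ X_t\in I')\le C|I||I'|\int_{|v|\le1/|I'|}\int_Re^{-q_t(u,v)}du\,dv.$$

For (3.6) we may enlarge $I'$ so that $|I'|\ge t^{-\alpha}$. The double integral is then bounded uniformly in $t$, by Lemma 3.1(ii). For (3.7) it is $o(1/h)$, by Lemma 3.2. □
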